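# An Inverse Theorem for the Consistency of Minimizers in Stochastic Programs

Claude

*Autonomous unpublished manuscript*

For an arbitrary stochastic program with measurable costs in $[0,1]$, the optimal value of the sampled problem is compared with the best estimator of the true optimal value. Both are judged by their largest mean error over all distributions. If some estimator has error $O((n\log n)^{-a})$ with $a<1/2$, then the sampled problem of size $N$ has error $O(N^{-a})$, and minimizers are consistent in the mean at that rate. At $a=1/2$ the same holds with an extra factor $\log^2N$. If some estimator attains accuracy $\epsilon$ with $n\ge1/\epsilon$ observations, then the sampled problem attains accuracy $4\epsilon$ with $O(\epsilon^{-1}n\log n)$ observations, and this order is sharp. Corresponding results are given for lower confidence bounds that withstand contamination, and for tests of feasibility in recourse models.

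## 1. Introduction

Let $f(x,\xi)$ be the cost of a decision $x\in X$ in a scenario $\xi\in\Xi$ with distribution $P$. The stochastic program

$$\underset{x\in X}{\text{minimize}}\ \int f(x,\xi)\,P(d\xi)\tag{$*$}$$

is commonly replaced by its sample average approximation

$$\underset{x\in X}{\text{minimize}}\ F_N(x)=\frac1N\sum_{j=1}^Nf(x,\xi_j),\tag{$**$}$$

where the $\xi_j$ are independent drawings from $P$. Denote the two optimal values by $v(P)$ and $v_N$.

Artstein and Wets [1] call a minimizer $x^*$ of $(*)$ consistent if it is almost surely asymptotically optimal in $(**)$. They proved consistency for compact $X$ and lower semicontinuous costs with an integrable minorant, and showed that it may fail without compactness. For bounded costs, consistency amounts to the convergence to zero of

$$\beta_N(P)=E\Big(F_N(x^*)-\inf_xF_N(x)\Big)=v(P)-Ev_N.\tag{1.1}$$

The last expression makes sense even when there is no minimizer. It is also the bias of the standard statistical lower bound on the optimal value [13].

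Many sufficient conditions for (1.1) to be small are known; see [20] and, for recent results, [6] and [15]. We study the converse question. When (1.1) is large, is the program itself hard to evaluate from data, or does $(**)$ use the data badly? In the second case a bias correction such as the jackknife [17], or some unrelated procedure, might do far better. For the task of finding a good *decision* this does happen: there are convex programs on which $(**)$ fails while other methods succeed [19]. We show that for the optimal *value* the possible gain in the rate of convergence is only logarithmic.

Suppose $0\le f\le1$. Let $b_N=\sup_P\beta_N(P)$. Let $r_n$ be the least mean error in estimating $v(P)$ that can be guaranteed for all $P$ with $n$ observations. Throughout,

$$\tilde n=n\log(en).$$

The direct inequality $r_N\le b_N+N^{-1/2}$ is elementary. Our main results are the inverse inequalities

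$$b_N\le 2r_n+\frac1n+C\,\frac{\tilde n}{N},\tag{1.2}$$

$$b_N\le \frac{C}{(1-2a)^2}\,N^{-a}\Big(1+\max_{\tilde n\le N}\tilde n^{\,a}r_n\Big),\qquad 0\le a<\tfrac12.\tag{1.3}$$

At $a=1/2$, inequality (1.3) holds with $\log^2(eN)$ in place of $(1-2a)^{-2}$. The constant $C$ is absolute. No compactness, convexity, continuity or entropy condition is imposed, and the competing estimator may be tailored to the given $f$.

Two lines of earlier work are closest. The first rests on the fact that $n$ drawings from a sample of size $N\gg n^2$ rarely contain a repetition. Goldreich and Ron [9] obtained a nearly quadratic comparison of this kind in property testing. Müller, Luo and Barber [14] showed that no distribution-free lower confidence bound on a minimal risk is substantially better than the sampled value with $N\gg n^2$. That reasoning applies to every program, but it gives (1.2) only with $n^2$ in place of $\tilde n$. It therefore turns a rate $n^{-a}$ into $N^{-a/(2+a)}$.

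The second line treats particular functionals of $P$, such as support size, entropy and power sums [11], [18], [21], [22]. There it was discovered that the best estimator with $n$ observations often behaves like the plug-in estimator with $n\log n$ observations; see also [10]. The lower bounds come from matching moments, a method used earlier in [12]. Bounds of the same type are known for transport distances [16] and for function classes with a special shattering property [3]. Each of these arguments uses the structure of the functional at hand.

We take moment matching and Poisson sampling from the second line, and drawing from a sample from the first. What is new is a construction that needs only the concavity of $v$. It compares the bias at one sample size with the bias at smaller sizes, and so yields a recursion. The recursion is then solved as in the inverse theorems of approximation theory [2].

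The construction occupies Section 2. Section 3 proves (1.2) and (1.3) and examines their sharpness. Section 4 gives a version for confidence bounds near a single distribution. Section 5 treats feasibility, where costs may be infinite, and the linear recourse model.

## 2. Two Random Distributions

After fixing the framework we associate two random distributions with a given $P$. One contains a large multiple of $P$, and the other is carried by a finite sample from $P$. We prove that $n$ observations cannot tell them apart.

Let $X$ be a complete separable metric space and $(\Xi,\Sigma)$ a measurable space. The following is in force until the end of Section 4.

**Assumption 2.1.** The function $f\colon X\times\Xi\to[0,1]$ is jointly measurable.

For a distribution $Q$ on $\Xi$ put $v(Q)=\inf_x\int f(x,\xi)\,Q(d\xi)$. As an infimum of linear functions, $v$ is concave. The infima that occur below are universally measurable functions of the sample, by the projection theorem [5, Chapter III], and measurability of statistics is meant in this sense. We write $\delta_\xi$ for the unit mass at $\xi$, and $e_N=Ev_N$ and $\beta_N=v(P)-e_N$ when $P$ is understood. The letters $C$ and $c$ denote positive absolute constants, which we have not tried to optimize.

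**Lemma 2.2.** *Let $k\le N$, let $w_1,\dots,w_k\ge0$ have sum one, and let $\xi_1,\dots,\xi_k$ be independent drawings from $P$. Then $V=v(\sum_jw_j\delta_{\xi_j})$ satisfies*

$$EV\le e_N\le v(P),\qquad \operatorname{Var}V\le\tfrac14\sum_jw_j^2.$$

**Proof.** Adding zero weights, we may assume $k=N$. A cyclic shift of the weights does not change $EV$, and the average of the $N$ shifts is the uniform weight. Concavity gives $EV\le e_N$. Next, $e_N\le EF_N(x)$ for every $x$, so $e_N\le v(P)$. Finally, changing $\xi_j$ changes $V$ by at most $w_j$. The variance bound is then the bounded differences form of the Efron–Stein inequality [4, Corollary 3.2]. □

For the rest of the section fix an integer $n\ge1$ and numbers $0<\rho\le1/2$ and $0<\theta\le1/100$. Put

$$L=\lceil2\log n\rceil+5,\qquad M=120\,nL,\qquad N^*=(1+2\sqrt\theta\,)\frac{M}{\rho\theta}.\tag{2.1}$$

Then $600n\le M\le720\tilde n$. Let

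$$U=\{2\}\cup\{j^2:1\le j\le L\},$$

and note that $\sum_{u\in U}1/u<2.2$.

**Lemma 2.3.** *There are nonnegative measures $\mu_0$ on $\{0,\theta\}\cup U$ and $\mu_1$ on $\{\rho\theta\}\cup U$ whose moments of orders $0,1,\dots,L$ agree, and whose point masses satisfy*

$$\mu_0(0)\ge1-1.1\rho,\qquad\mu_0(\theta)\le(1+3\theta)\rho,\qquad\mu_1(\rho\theta)=1,$$

$$\mu_i(u)\le25\rho\theta^2u^{-3}\qquad(u\in U,\ i=0,1).$$

**Proof.** Apply Lagrange interpolation with the nodes $\{0,\theta\}\cup U$. Every polynomial $p$ of degree at most $L$ satisfies

$$p(\rho\theta)=\sum_u\ell_u\,p(u),\qquad\ell_u=\prod_{u'\ne u}\frac{\rho\theta-u'}{u-u'}.\tag{2.2}$$

The first two coefficients are positive, and

$$\ell_0=(1-\rho)\prod_{u\in U}\Big(1-\frac{\rho\theta}u\Big)\ge1-1.1\rho,\qquad
\ell_\theta=\rho\prod_{u\in U}\frac{u-\rho\theta}{u-\theta}\le\frac{\rho}{1-2.2\theta}\le(1+3\theta)\rho.$$

For $u\in U$ we have

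$$|\ell_u|\le\frac{\rho\theta}{u}\cdot\frac{\theta}{u-\theta}\cdot\pi_u,\qquad\pi_u=\prod_{u'\in U\setminus\{u\}}\frac{u'}{|u-u'|}.$$

Factoring $j^2-k^2$ gives

$$\prod_{1\le k\le L,\ k\ne j}\frac{k^2}{|j^2-k^2|}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2.$$

Hence $\pi_{j^2}\le4/|j^2-2|\le8/j^2$. Also $\pi_2\le2\prod_{k\ge3}k^2/(k^2-4)=12$. In all cases $\pi_u\le24/u$, and so $|\ell_u|\le25\rho\theta^2u^{-3}$.

Give $\mu_0$ the mass $\max(\ell_u,0)$ at each node. Give $\mu_1$ the mass $\max(-\ell_u,0)$ at each $u\in U$, and unit mass at $\rho\theta$. The moments agree by (2.2). □

Let $m_0$ and $m_1$ be the common moments of orders $0$ and $1$. The bounds of the lemma imply

$$1\le m_0\le1+\frac{\rho}{100},\qquad m_1\le2\rho\theta,\qquad\sum_{u>0}\frac{\mu_i(u)}u\le\frac{1+\theta}{\rho\theta}\quad(i=0,1).\tag{2.3}$$

Given $P$ and $i\in\{0,1\}$, we now define a random distribution $Q_i$. For each $u>0$ in the support of $\mu_i$, let $K_u$ be a Poisson variable with mean $M\mu_i(u)/u$. Let $\xi_{u,1},\xi_{u,2},\dots$ be drawings from $P$. All these variables are independent. Put

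$$K=\sum_uK_u,\qquad S=\mu_i(0)+\sum_u\frac{uK_u}M,\qquad
Q_i=\frac1S\Big(\mu_i(0)P+\sum_u\frac uM\sum_{j=1}^{K_u}\delta_{\xi_{u,j}}\Big).\tag{2.4}$$

If $S=0$, which is possible only for $i=1$, let $Q_1$ be a fixed point mass. Since $\mu_1(0)=0$, the distribution $Q_1$ always has finite support.

Let $\Pi_i$ be the law on $\Xi^n$ obtained by first drawing $Q_i$ and then drawing $n$ independent observations from it.

**Proposition 2.4.** *For every distribution $P$ the following hold.*

(i) *For $i=0,1$, the event $G_i=\{K\le N^*,\ S\ge1-\sqrt\theta\}$ has probability at least $1-2/M$.*

(ii) *With probability at least $1-1/(\rho M)$ we have $Q_0\ge(1-3\rho)P$.*

(iii) *$|\Pi_0(A)-\Pi_1(A)|\le1/(2n)$ for every measurable $A\subset\Xi^n$.*

**Proof.** The variable $S$ has mean $m_0\ge1$ and variance $m_1/M\le2\rho\theta/M$. The variable $K$ is Poisson with mean at most $(1+\theta)M/(\rho\theta)$, and $N^*$ exceeds this number by at least $\sqrt\theta M/(\rho\theta)$. By Chebyshev's inequality each of the two conditions defining $G_i$ fails with probability at most $1/M$. This is (i).

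Likewise $S>m_0+\rho$ has probability at most $2\theta/(\rho M)$. Outside this event

$$\mu_0(0)/S\ge(1-1.1\rho)/(1+1.01\rho)\ge1-3\rho,$$

which gives (ii).

For (iii) put $s=8n$ and $\tau=s/M=1/(15L)$. Form a random list as follows. Each atom $\xi_{u,j}$ in (2.4) contributes a Poisson number of copies of itself, with mean $\tau u$. Add a Poisson number, with mean $s\mu_i(0)$, of fresh drawings from $P$. Then put the list in uniformly random order. Conditionally on the variables in (2.4), the length $Z$ of the list is Poisson with mean $sS$. Given $Z$ as well, the entries are independent drawings from $Q_i$.

The list has a second description. Call the copies of one atom a cluster, and regard each fresh drawing as a cluster of size one. By Poisson thinning, the numbers of clusters of sizes $k=1,2,\dots$ are independent Poisson variables with means

$$\lambda_k^{(i)}=s\int\frac{e^{-\tau u}(\tau u)^{k-1}}{k!}\,\mu_i(du),$$

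where $0^0=1$. Given these numbers, the list is obtained by assigning an independent drawing from $P$ to each cluster and ordering at random. This last step is the same for $i=0$ and $i=1$. Two Poisson laws differ in total variation by at most the difference of their means. Hence the laws of the two lists differ in total variation by at most $\sum_k|\lambda^{(0)}_k-\lambda^{(1)}_k|$.

Expand $e^{-\tau u}=\sum_j(-\tau u)^j/j!$ and collect the terms of degree $q=j+k-1$. Those with $q\le L$ cancel, by Lemma 2.3. The coefficients $1/(j!\,k!)$ of degree $q$ have sum at most $2^q/q!$, and $\tau u\le L/15$ on both supports. Using $q!\ge(q/e)^q$ and $2e/15<1/e$, we get

$$\sum_k|\lambda^{(0)}_k-\lambda^{(1)}_k|\le2m_0s\sum_{q>L}\frac{(2L/15)^q}{q!}\le2m_0s\,e^{-L}\le\frac{0.12}n.$$

On $G_0$ we have $sS\ge7n$. By (i) and Chebyshev's inequality, the list for $i=0$ has $Z<n$ with probability at most $2/M+7/(36n)\le0.2/n$.

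Let $p_i$ be the probability that list $i$ has at least $n$ entries and that its first $n$ entries form a point of $A$. Then

$$\Pi_1(A)\ge p_1\ge p_0-\frac{0.12}n\ge\Pi_0(A)-\frac{0.32}n.$$

The same applies to the complement of $A$, and (iii) follows. □

The cost $f$ plays no part in Proposition 2.4. We shall use this in Section 5.

## 3. The Inverse Theorem

We first derive a recursion for the bias and draw the two main inequalities from it. Examples then show what cannot be improved.

An estimator based on $n$ observations is a measurable function $Y\colon\Xi^n\to[0,1]$, possibly randomized. Define

$$r_n=\inf_Y\sup_QE_Q|Y-v(Q)|,\qquad R_N=\sup_QE_Q|v_N-v(Q)|,\qquad b_N=\sup_Q\beta_N(Q),$$

where $Q$ ranges over all distributions on $\Xi$. The variance bound of Lemma 2.2 gives

$$\max(r_N,b_N)\le R_N\le b_N+\frac1{2\sqrt N}.\tag{3.1}$$

**Proposition 3.1.** *Let $0\le a\le1/2$ and $0<\rho\le1/2$, and let the positive integers $n,N$ satisfy $\rho N\ge10^5\,\tilde n$. Under Assumption 2.1, for every $P$,*

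$$\beta_N\le2r_n+\frac1n+\Big(1+2400\sqrt{\frac{\tilde n}{\rho N}}\,\Big)\,\rho^{1-2a}N^{-a}\max_{k\le N}k^a\beta_k.\tag{3.2}$$

*The factor in parentheses is at most $9$.*

**Proof.** The number $N^*$ in (2.1) is continuous in $\theta$ and tends to infinity as $\theta\to0$. At $\theta=1/100$ it equals $120M/\rho\le N$. We may therefore choose $\theta\le1/100$ with $N^*=N$. Then

$$\frac1M=\frac{1+2\sqrt\theta}{\rho\theta N},\qquad\theta\le\frac{864\,\tilde n}{\rho N}.\tag{3.3}$$

The mean of an estimator under $\Pi_i$ differs from $Ev(Q_i)$ by at most its largest mean error. Its means under $\Pi_0$ and $\Pi_1$ differ by at most $1/(2n)$, by Proposition 2.4(iii). Thus

$$Ev(Q_0)-Ev(Q_1)\le2r_n+\frac1{2n}.\tag{3.4}$$

Now condition on the numbers $K_u$. On $G_1$ the distribution $Q_1$ is a weighted sample from $P$ of size at most $N$. Lemma 2.2 and Proposition 2.4(i) give

$$Ev(Q_1)\le e_N+\frac2M.\tag{3.5}$$

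The distribution $Q_0$ is a convex combination of $P$ and of empirical measures of samples of sizes $K_u$. The latter carry the weights $uK_u/(MS)$. Put $B=\max_{k\le N}k^a\beta_k$. On $G_0$, concavity shows that the conditional mean of $v(P)-v(Q_0)$ is at most

$$\sum_{u:\,K_u>0}\frac{uK_u}{MS}\,\beta_{K_u}\le\frac{B}{1-\sqrt\theta}\sum_u\frac uM\,K_u^{1-a}.$$

Jensen's inequality gives $EK_u^{1-a}\le(M\mu_0(u)/u)^{1-a}$. Therefore

$$v(P)-Ev(Q_0)\le\frac2M+\frac{BM^{-a}}{1-\sqrt\theta}\sum_{u>0}\mu_0(u)^{1-a}u^a.\tag{3.6}$$

By Lemma 2.3, and since $a\le1/2$,

$$(\rho\theta)^{-a}\sum_{u>0}\mu_0(u)^{1-a}u^a\le\rho^{1-2a}\Big(1+3\theta+25\,\theta^{2-3a}\sum_{u\in U}u^{4a-3}\Big)\le\rho^{1-2a}\big(1+3\theta+55\sqrt\theta\,\big).$$

In view of (3.3), the last term of (3.6) is then at most

$$\frac{(1+2\sqrt\theta)(1+3\theta+55\sqrt\theta)}{1-\sqrt\theta}\,\rho^{1-2a}N^{-a}B\le(1+80\sqrt\theta\,)\,\rho^{1-2a}N^{-a}B.$$

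Add (3.4), (3.5) and (3.6), and use $4/M\le1/(2n)$ and the bound on $\theta$ in (3.3). This gives (3.2). □

**Theorem 3.2.** *Under Assumption 2.1, for all $n,N\ge1$,*

$$b_N\le2r_n+\frac1n+C\,\frac{\tilde n}N.$$

*In particular, if $r_n\le\epsilon$ and $n\ge1/\epsilon$, then $R_N\le4\epsilon$ for all $N\ge2C\tilde n/\epsilon$.*

**Proof.** Take $C=9\cdot10^5$ and $\rho=10^5\tilde n/N$. If $\rho>1/2$, the inequality holds because $b_N\le1$. Otherwise apply (3.2) with $a=0$. The second assertion follows from (3.1), since $N\ge\epsilon^{-2}$. □

**Theorem 3.3.** *Under Assumption 2.1, for all $0\le a\le1/2$ and $N\ge1$,*

$$R_N\le C\,\omega^2N^{-a}\Big(1+\max_{\tilde n\le N}\tilde n^{\,a}r_n\Big),\qquad\omega=\min\Big\{\frac1{1-2a},\ \log(eN)\Big\}.\tag{3.7}$$

**Proof.** By (3.1) it suffices to bound $\beta_N$ for a fixed $P$. Suppose first that $\sigma=1-2a>0$, and put $\kappa=2\cdot10^8\sigma^{-2}$. Let $B=\max_{j\le N}j^a\beta_j$ be attained at $j=k$. If $k<\kappa$, then $B\le\sqrt\kappa$.

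If $k\ge\kappa$, let $n$ be the largest integer with $\kappa\tilde n\le k$. Replacing $n$ by $n+1$ multiplies $\tilde n$ by less than $4$, so $k\le4\kappa\tilde n$. Apply (3.2) with $\rho=1/2$ and with $k$ in place of $N$. The factor in parentheses is at most $1+\sigma/4$, and $2^{-\sigma}\le1-\sigma/2$. Multiplying by $k^a$, we obtain

$$B\le k^a\Big(2r_n+\frac1n\Big)+\Big(1-\frac\sigma4\Big)B.$$

Since $k^a\le2\sqrt\kappa\,\tilde n^{\,a}$ and $\tilde n^{\,a}\le n$, this gives

$$B\le\frac{8\sqrt\kappa}{\sigma}\big(2\tilde n^{\,a}r_n+1\big).$$

Here $\tilde n\le N$. As $\beta_N\le BN^{-a}$, both cases yield (3.7) with $1/\sigma$ in place of $\omega$.

It remains to treat $1-2a<1/\log(eN)$. Apply what was just proved to the exponent $a'<a$ defined by $1-2a'=1/\log(eN)$. Then use $N^{-a'}\le\sqrt e\,N^{-a}$ and $\tilde n^{\,a'}\le\tilde n^{\,a}$. □

Thus for $a<1/2$ the rate $r_n=O(\tilde n^{-a})$ forces $R_N=O(N^{-a})$, and the rate $r_n=O(n^{-a})$ forces $R_N=O((N/\log N)^{-a})$. If $r_n=O(n^{-1/2})$, then $R_N=O(N^{-1/2}\log^{5/2}N)$. We do not know the best power of the logarithm in this last case.

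The recursion also converts knowledge of the bias at one distribution into a lower bound for all estimators.

**Corollary 3.4.** *Under Assumption 2.1, let $0\le a<1/2$. Suppose that for some $P$ and some $B_1,B_2>0$,*

$$B_1k^{-a}\le\beta_k(P)\le B_2k^{-a}\qquad\text{for all }k.$$

*Then $\liminf_n\tilde n^{\,a}r_n>0$.*

**Proof.** Choose $\rho\le1/2$ with $9\rho^{1-2a}B_2\le B_1/2$, and take $N=\lceil10^5\tilde n/\rho\rceil$. By (3.2), $2r_n\ge\frac12B_1N^{-a}-1/n$. □

For instance, let $X$ consist of the $1$-Lipschitz functions on $[0,1]^d$ with zero integral, where $d\ge3$. Let $f(x,\xi)=\frac12+x(\xi)/(2\sqrt d)$, and let $P$ be uniform. Then $v(Q)$ is an affine function of the Kantorovich distance from $Q$ to $P$, and $\beta_k(P)$ has the classical order $k^{-1/d}$ [7]. The corollary returns a lower bound of the order $(n\log n)^{-1/d}$ found in [16], with no construction specific to transport.

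The next two examples have a common form. Let $h$ be concave and continuously differentiable on $[0,1]$, with $h(0)=0$ and $0\le h'\le1$. Let $\Xi=\{1,2,\dots\}$, let $X$ be the set of probability vectors in $\ell^1$, and put

$$f(x,\xi)=\frac12\Big(h'(x_\xi)+\sum_j\big(h(x_j)-x_jh'(x_j)\big)\Big).$$

Assumption 2.1 holds. The tangent inequality for $h$ shows that $x=Q$ is optimal under $Q$, so that $v(Q)=\frac12\sum_jh(Q_j)$. Since $h(k/N)\le kh(1/N)$, we always have $v_N\le\frac N2h(1/N)$. Taking $P$ uniform on $2N$ points, we find

$$b_N\ge\frac N2\Big(2h\Big(\frac1{2N}\Big)-h\Big(\frac1N\Big)\Big).\tag{3.8}$$

**Example 3.5.** For every sufficiently large $n$ there is a program with

$$r_n\le n^{-1/3}\qquad\text{and}\qquad b_N\ge c\,\tilde n/N\quad\text{for all }N\ge\tilde n.\tag{3.9}$$

Put $\nu=n/2$ and $J=\lfloor(\log n)/20\rfloor$. The polynomial

$$p(t)=\sum_{i=0}^{J-1}\binom J{i+1}\frac{(-t)^i}{i!}$$

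is the sum of the first $J$ Laguerre polynomials. By their orthonormality, $\int_0^\infty p(t)^2e^{-t}dt=J$. Define $H$ by

$$H(0)=0,\qquad H'(0)=1,\qquad H''(t)=-p(t)^2e^{-t}/J.$$

Then $h(y)=H(\nu y)/\nu$ is concave and $0\le h'\le1$.

For $0\le t\le1/(2J)$ we have

$$|p(t)-J|\le J\sum_{i\ge1}\frac{(Jt)^i}{i!\,(i+1)!}\le \frac J2.$$

Hence $-h''\ge\nu J/8$ on $[0,1/(nJ)]$. For $N\ge\tilde n$, (3.8) now gives $b_N\ge\nu J/(64N)$. This is the second part of (3.9).

To construct an estimator write $p(t)^2=\sum_kc_kt^k/k!$. Multiplying out, and bounding each $\binom ki$ by $4^J$, gives $\sum_k|c_k|\le16^J$. Define $g$ on the nonnegative integers by

$$g(0)=0,\qquad g(1)=1,\qquad g(k+2)-2g(k+1)+g(k)=-c_k/J.$$

The increments of $g$ are bounded in absolute value by $D=1+16^J\le2n^{0.14}$. The function $e^{-t}\sum_kg(k)t^k/k!$ has the same initial data and second derivative as $H$, so it equals $H$.

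Take a Poisson number $Z$, with mean $\nu$, of observations from $Q$. The numbers $Z_j$ of observations equal to $j$ are independent Poisson variables with means $\nu Q_j$. Therefore $(2\nu)^{-1}\sum_jg(Z_j)$ has mean $v(Q)$ and variance at most $D^2/(4\nu)$. Truncate this statistic to $[0,1]$, and replace it by $0$ if $Z>n$, an event of probability at most $2/n$. The result uses at most $n$ observations and has mean error at most $\sqrt2\,n^{-0.36}+2/n$. This proves (3.9).

In the range $\tilde n\le N\le n^{4/3}$, the terms $r_n$ and $1/n$ are negligible compared with $\tilde n/N$. Thus the last term in Theorem 3.2 has the right order, and the factors $\log n$ and $1/\epsilon$ in the sample size are needed together. At $N=\lceil\tilde n\rceil$ the bias is bounded away from zero, although $r_k\le n^{-1/3}$ for all $k\ge n$. Hence for $0<a<1/2$ the weight $\tilde n^{\,a}$ in (3.7) cannot be replaced by $n^a$.

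**Example 3.6.** Let $0<a<1/2$ and $h(y)=y-y^{1+a}/(1+a)$. By (3.8), $b_N\ge(1-2^{-a})N^{-a}/3$. Jiao, Venkat, Han and Weissman [11] proved that $\sum_jQ_j^{1+a}$ can be estimated with mean square error $O((n\log n)^{-2a})$, uniformly in $Q$ and in the size of its support. So $r_n=O(\tilde n^{-a})$ for this program, and the rate $N^{-a}$ supplied by Theorem 3.3 is its exact rate.

**Remark 3.7.** The competing estimator is required to work for all distributions, and quantitative smoothness assumptions on $P$ are not covered. The mere existence of a density, however, need not help. Suppose that $\Xi=\mathbb R^d$ and that the functions $f(x,\cdot)$ are uniformly equicontinuous. Adding small Gaussian noise to the observations gives every distribution a smooth density, and changes $v$ by a uniformly small amount. Hence $r_n$ is unchanged if only distributions with smooth densities are admitted.

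**Remark 3.8.** For a fixed decision $\hat x$, the cost $\frac12(1+f(x,\xi)-f(\hat x,\xi))$ satisfies Assumption 2.1. Its optimal value is an affine function of the optimality gap of $\hat x$. The results of this section therefore also compare the gap estimate $F_N(\hat x)-v_N$ of [13] with every other estimate of that gap.

## 4. Lower Confidence Bounds

The preceding theorems concern the worst distribution. We now show that the sampled value is nearly the best lower bound at each individual $P$, among bounds that remain effective under a small contamination of $P$.

A statistic $Y$ of $n$ observations is a *lower confidence bound with error probability $\alpha$* if $Q^n\{Y>v(Q)\}\le\alpha$ for every $Q$.

**Theorem 4.1.** *Under Assumption 2.1, let $Y$ be such a bound, and let $0<\gamma\le1$. Suppose that a distribution $P$ and a number $t$ satisfy*

$$Q^n\{Y\ge t\}\ge\alpha+\frac1{\gamma n}\qquad\text{for every distribution }Q\ge(1-\gamma)P.\tag{4.1}$$

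*Then $e_N(P)\ge t-\gamma$ for all $N\ge C\tilde n/\gamma$.*

**Proof.** Use the construction of Section 2 with $\rho=\gamma/3$ and $\theta=1/100$. Then $N^*=360M/\gamma\le C\tilde n/\gamma$. Suppose that $N\ge N^*$ and $t>e_N+\gamma$.

Condition on the numbers $K_u$ in the definition of $Q_1$. On $G_1$, Lemma 2.2 bounds the conditional mean of $v(Q_1)$ by $e_N$. It bounds the conditional variance by $\sum_uK_u(u/M)^2$, whose expectation is $m_1/M\le\gamma/M$. By Chebyshev's inequality, $v(Q_1)>e_N+\gamma$ has probability at most $2/M+1/(\gamma M)$. Outside that event, $Y\ge t$ implies $Y>v(Q_1)$. Hence

$$\Pi_1\{Y\ge t\}\le\alpha+\frac3{\gamma M}.$$

On the other hand, (4.1) and Proposition 2.4(ii) give

$$\Pi_0\{Y\ge t\}\ge\alpha+\frac1{\gamma n}-\frac3{\gamma M}.$$

Since $M\ge600n$, the two probabilities differ by more than $1/(2n)$. This contradicts Proposition 2.4(iii). □

To interpret the theorem, note that $v_N-\sqrt{\log(1/\alpha)/(2N)}$ is itself a lower confidence bound with error probability $\alpha$. This follows from Lemma 2.2 and the bounded differences inequality [4, Theorem 6.2]. Moreover, if $Q\ge(1-\gamma)P$, then drawings from $P$ and $Q$ can be coupled to agree with probability at least $1-\gamma$, so $e_N(Q)\ge e_N(P)-\gamma$. Thus a level that any procedure certifies throughout the neighborhood, in the sense of (4.1), is also certified there by $(**)$ with $N$ of order $\gamma^{-1}n\log n$, up to an error $2\gamma+O(N^{-1/2})$.

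If (4.1) is required only for $Q=P$, the quadratic sample size of [14] cannot be reduced.

**Example 4.2.** Let $\Xi=[0,1]$ and $X=[0,1]^m$. Let $f(x,\xi)=0$ if $\xi$ is a coordinate of $x$, and $f(x,\xi)=1$ otherwise. Put $Y=1/2$ if the $n$ observations are distinct, and $Y=0$ otherwise.

If $v(Q)<1/2$, then some $m$ points carry more than half of the mass of $Q$. By the birthday estimate, a repetition then occurs with probability at least $1-\alpha$, once $n$ is a large enough multiple of $\sqrt m$ depending on $\alpha$. So $Y$ is a lower confidence bound. Under Lebesgue measure it equals $1/2$ almost surely, whereas $v_N=0$ for all $N\le m$.

## 5. Feasibility and Linear Recourse

In the two stage linear model of [1, Section 5], a decision $x\ge0$ with $Ax=b$ has the cost

$$f(x,\xi)=\langle c,x\rangle+\inf\{\langle q(\xi),y\rangle:\ W(\xi)y=d(\xi)+T(\xi)x,\ y\ge0\}.\tag{5.1}$$

When this cost is bounded, Sections 3 and 4 apply after rescaling. In general the recourse may be infeasible, and the first question is whether any decision has a feasible recourse almost surely. The sampled problem provides a natural test, since its infeasibility proves, with probability one, that no such decision exists. We show that no other test saves more than a logarithmic factor in the number of observations, apart from a factor two in the tolerance.

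We drop Assumption 2.1 and require only that the set $\{(x,\xi):f(x,\xi)=\infty\}$ be measurable. This holds for (5.1), because feasibility is a semialgebraic condition on $x$ and the data. Put

$$\operatorname{viol}(Q)=\inf_xQ\{\xi:f(x,\xi)=\infty\}.$$

Call $Q$ *feasible* if the infimum is zero and is attained.

**Theorem 5.1.** *Let $\epsilon>0$. Suppose that some test, possibly randomized and using $n$ observations, has the following two properties.*

(a) *It accepts every feasible $Q$ with probability at least $2/3$.*

(b) *It accepts every $Q$ with $\operatorname{viol}(Q)\ge\epsilon/2$ with probability at most $1/3$.*

*Then for every $P$ with $\operatorname{viol}(P)\ge\epsilon$ and every $N$,*

$$P^N\{\text{some }x\text{ has }f(x,\xi_j)<\infty\text{ for all }j\le N\}\le2\exp(-cN/\tilde n),\tag{5.2}$$

*where $c>0$ is an absolute constant.*

**Proof.** Denote the left side of (5.2) by $p_N$; it is nonincreasing in $N$. Since a test may ignore observations, we may assume $n\ge10$, at the price of changing $c$. Use the construction of Section 2 with $\rho=1/6$ and $\theta=1/100$, so that $N^*=720M$.

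On $G_1$ the distribution $Q_1$ is carried by at most $N^*$ independent drawings from $P$. It is therefore feasible with probability at least $(1-2/M)p_{N^*}$. By Proposition 2.4(ii), with probability at least $1-6/M$ we have $Q_0\ge P/2$, and then $\operatorname{viol}(Q_0)\ge\epsilon/2$. Comparing the acceptance probabilities under $\Pi_1$ and $\Pi_0$ gives

$$\frac23\Big(1-\frac2M\Big)p_{N^*}\le\frac13+\frac6M+\frac1{2n}.$$

As $n\ge10$ and $M\ge6000$, it follows that $p_{N^*}\le0.6$.

If a sample of size $N$ admits a feasible decision, then so does each of $\lfloor N/N^*\rfloor$ disjoint blocks of size $N^*$. The blocks are independent, so

$$p_N\le0.6^{\lfloor N/N^*\rfloor}\le2\exp(-N/(2N^*)).$$

Since $N^*\le C\tilde n$, this proves (5.2). □

The theorem covers the testing of an arbitrary class of functions from labeled examples: let $f(x,\xi)=\infty$ when the function $x$ disagrees with the example $\xi$. In that setting it replaces the nearly quadratic comparison of [9] by one of order $n\log n$. The logarithm is needed already for linear recourse.

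**Example 5.2.** Let $\Xi=\{1,\dots,2m\}$. Let the first stage constraints be $x\in\mathbb R^{2m}$, $x\ge0$ and $\sum_jx_j=m$, and let the recourse constraints be $y=x_\xi-1$ and $y\ge0$. A distribution is feasible exactly when its support has at most $m$ points, and $\operatorname{viol}(Q)$ is the total variation distance from $Q$ to the feasible distributions.

For each fixed $\epsilon$, distributions supported on at most $m$ points can be distinguished from those at distance at least $\epsilon/2$ from them with $n=O(m/\log m)$ observations; see [21] and [8]. The uniform distribution has $\operatorname{viol}(P)=1/2$, yet its sampled problem is feasible whenever $N\le m$. Hence $\tilde n$ in (5.2) cannot be replaced by a quantity of smaller order.

## References

[1] Z. Artstein, R.J-B Wets: Consistency of minimizers and the SLLN for stochastic programs. J. Convex Analysis 2 (1995), 1–17.

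[2] H. Berens, G.G. Lorentz: Inverse theorems for Bernstein polynomials. Indiana Univ. Math. J. 21 (1972), 693–708.

[3] E. Blais, R. Ferreira Pinto Jr., N. Harms: VC dimension and distribution-free sample-based testing. In: Proc. 53rd ACM Symposium on Theory of Computing, 2021.

[4] S. Boucheron, G. Lugosi, P. Massart: Concentration Inequalities. Oxford University Press, Oxford, 2013.

[5] C. Castaing, M. Valadier: Convex Analysis and Measurable Multifunctions. Lecture Notes in Mathematics 580, Springer-Verlag, Berlin, 1977.

[6] H. Cheng, Y. Zheng, M. Molinaro, A. Basu: Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239 (2026).

[7] R.M. Dudley: The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist. 40 (1969), 40–50.

[8] R. Ferreira Pinto Jr., N. Harms: Testing support size more efficiently than learning histograms. In: Proc. 57th ACM Symposium on Theory of Computing, 2025.

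[9] O. Goldreich, D. Ron: On sample-based testers. ACM Trans. Comput. Theory 8 (2016), Article 7.

[10] Y. Hao, A. Orlitsky: Data amplification: instance-optimal property estimation. In: Proc. 37th International Conference on Machine Learning, 2020.

[11] J. Jiao, K. Venkat, Y. Han, T. Weissman: Minimax estimation of functionals of discrete distributions. IEEE Trans. Inform. Theory 61 (2015), 2835–2885.

[12] O. Lepski, A. Nemirovski, V. Spokoiny: On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113 (1999), 221–253.

[13] W.-K. Mak, D.P. Morton, R.K. Wood: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. 24 (1999), 47–56.

[14] M.M. Müller, Y. Luo, R.F. Barber: Are all models wrong? Fundamental limits in distribution-free empirical model falsification. Preprint, 2025.

[15] H.D. Nguyen, J. Westerhout, X. Guo: On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153 (2026).

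[16] J. Niles-Weed, P. Rigollet: Estimation of Wasserstein distances in the spiked transport model. Bernoulli 28 (2022), 2663–2688.

[17] A. Partani, D.P. Morton, I. Popova: Jackknife estimators for reducing bias in asset allocation. In: Proc. Winter Simulation Conference, 2006.

[18] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith: Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM J. Comput. 39 (2009), 813–842.

[19] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan: Learnability, stability and uniform convergence. J. Mach. Learn. Res. 11 (2010), 2635–2670.

[20] A. Shapiro: Asymptotic analysis of stochastic programs. Ann. Oper. Res. 30 (1991), 169–186.

[21] G. Valiant, P. Valiant: Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In: Proc. 43rd ACM Symposium on Theory of Computing, 2011, pp. 685–694.

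[22] Y. Wu, P. Yang: Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. 47 (2019), 857–883.
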